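# Subsampling Inference for the Extreme Value Index with Arbitrary Designs and Data-Driven Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Li and Wang (2020) estimate the extreme value index of a massive dataset by averaging likelihood estimators over random subsamples. Their limit theorem restricts the number of subsamples and needs a deterministic threshold tuned to unknown parameters. We remove both restrictions. With a new normalization, the estimator satisfies a Berry–Esseen bound of optimal order for every data size, subsample size and number of subsamples. This gives necessary and sufficient conditions for asymptotic normality. We then prove that the same centered normal limit holds when the threshold minimizes the Cramér–von Mises statistic computed from the same subsamples. The convergence rate is in that case a random power of the sample size, and its exponent is asymptotically uniform. A slight tilt of the criterion keeps the normal limit and attains the minimax rate up to an arbitrarily slowly diverging factor.

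**KEY WORDS:** Berry–Esseen bound; Cramér–von Mises statistic; Extreme value index; Subsampling; Threshold selection.

## 1. INTRODUCTION

Extreme value theory provides the models used to extrapolate beyond the range of the data. For a heavy-tailed variable $X$, the tail probability $\alpha_u=P(X>u)$ decays like $u^{-1/\gamma}$, and extrapolation rests on the extreme value index $\gamma>0$. The classical estimator averages the log-excesses over a high threshold (Hill, 1975; Goldie and Smith, 1987). If the relative error of the Pareto approximation is of order $\alpha_u^\rho$, the minimax rate from $N$ observations is $N^{-\rho/(1+2\rho)}$ (Hall and Welsh, 1984).

For data that do not fit in memory, Li et al. (2020) draw $K$ subsamples of size $n$ with replacement and average the subsample estimators. Let $n_*^u$ be the total number of sampled exceedances of $u$. Their main theorem states that this averaged maximum likelihood (AML) estimator satisfies $\sqrt{n_*^u}(\hat\gamma-\gamma)\xrightarrow{d}N(0,\gamma^2)$ if $u$ is deterministic and
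$$n\to\infty,\qquad n=o(N),\qquad K=o(n\alpha_u),\qquad nK\alpha_u^{1+2\rho}\to0.\tag{1.1}$$
This leaves two problems. First, (1.1) forces $nK\alpha_u=o(n^{2\rho/(1+\rho)})$, so the memory size limits the accuracy however many subsamples are drawn. Second, (1.1) involves unknown parameters. Li et al. therefore choose $u$ by minimizing a Cramér–von Mises statistic, following Wang and Tsai (2009), but their theorem does not cover that choice.

The closest work on the first problem concerns disjoint blocks of data (Chen, Li and Zhou, 2022; Daouia, Padoan and Stupfler, 2024). For regular parametric problems, overlap between subsamples is known to produce a variance proportional to $1/N+1/(nK)$ (Zou et al., 2021; Gao, Zhang and Wang, 2023). The same quantity appears below.

The closest work on the second problem concerns the Kolmogorov–Smirnov rule of Clauset, Shalizi and Newman (2009). Drees et al. (2020) studied it for exactly Pareto tails. They found a non-normal limit and undercoverage of the usual confidence interval. Bhattacharya et al. (2020) proved its consistency under regular variation. They listed Cramér–von Mises criteria, the growth of the selected number of exceedances, and confidence intervals as open questions. Wang (2026) studies automatic selection for preferential attachment networks. Rules that estimate the optimal sample fraction have a separate theory (Drees and Kaufmann, 1998; Danielsson et al., 2001). See Belzile and Davison (2026) for a review.

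In this paper we solve both problems. Theorems 1 and 2 treat deterministic thresholds with no relation imposed between $N$, $n$ and $K$. They also show that the original limit theorem needs the additional condition $nK/N\to0$. Theorem 3, our main result, gives the joint limit law of the selected threshold and the estimator. To our knowledge, it is the first normal limit for a tail index estimator whose threshold minimizes a goodness-of-fit statistic over all possible values.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. The lemmas and proofs are in the appendices.

## 2. THE METHODOLOGY

### 2.1. Averaged Maximum Likelihood Estimation

Let $X_1,\dots,X_N$ be independent copies of $X$, with distribution $F$. Each subsample $\mathcal S_1,\dots,\mathcal S_K$ consists of $n$ indices, and all indices are drawn independently and uniformly from $\{1,\dots,N\}$. Sums over $\mathcal S_k$ count multiplicities. For $u>0$, put
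$$n_k^u=\sum_{i\in\mathcal S_k}I(X_i>u),\qquad n_*^u=\sum_{k=1}^Kn_k^u,\qquad K_u=\#\{k:n_k^u>0\}.$$
Subsamples without exceedances are omitted from the average, so the AML estimator is
$$\hat\gamma(u)=\frac1{K_u}\sum_{k:\,n_k^u>0}\frac1{n_k^u}\sum_{i\in\mathcal S_k:\,X_i>u}\log(X_i/u).$$
We normalize it by the *effective exceedance size*
$$\nu_u=\frac{n_*^u}{\kappa_u+nK/N},\qquad\text{where}\quad\kappa_u=\frac{n_*^u}{K_u^2}\sum_{k:\,n_k^u>0}\frac1{n_k^u}.$$
Here $\kappa_u\ge1$ is the ratio of the arithmetic and harmonic means of the nonzero counts. It accounts for imbalance between subsamples, while $nK/N$ accounts for repeated draws. If $n_*^u=0$, set $\hat\gamma(u)=\nu_u=0$.

Throughout, we write
$$B=nK,\qquad m=(1/N+1/B)^{-1},$$
so that $m\le\min(N,B)\le2m$. Weighting the subsample estimators by $n_k^u$ gives the AML estimator for one subsample of size $B$. Our results therefore cover the weighted average as well.

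### 2.2. Theoretical Properties

We use the following conditions.

- **(C1)** (Tail Probability) As $u\to\infty$, $\alpha_u=\beta u^{-1/\gamma}\{1+C_0u^{-\delta}+o(u^{-\delta})\}$, where $\beta,\gamma,\delta>0$ and $C_0\in\mathbb R$.
- **(C1′)** (Regular Variation) The function $u\mapsto\alpha_u$ is regularly varying with index $-1/\gamma$.
- **(C2)** (Sample Size) $N\to\infty$ and $nK\to\infty$; equivalently, $m\to\infty$.

Condition (C1) is the tail condition of Li et al. (2020), and it implies (C1′). Under (C1), put
$$\rho=\gamma\delta,\qquad\theta=2\rho/(1+2\rho).$$
Condition (C2) allows bounded $n$, bounded $K$, and any behavior of $nK/N$.

The first result needs none of these conditions. Let $\xi_u$ have the law of $\log(X/u)$ given $X>u$, with mean $\gamma_u$ and variance $\sigma_u^2$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $F,N,n,K$ and $u>0$ with $\alpha_u>0$, $\sigma_u>0$ and $E\xi_u^3<\infty$,*
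$$\sup_z\Big|P\Big[\sqrt{\nu_u}\,\{\hat\gamma(u)-\gamma_u\}\le\sigma_uz\Big]-\Phi(z)\Big|\le\frac{C\,E|\xi_u-\gamma_u|^3}{\sigma_u^3\sqrt{m\alpha_u}}.$$

The order $(m\alpha_u)^{-1/2}$ cannot be improved. To see this, take Pareto data and $K=1$, and let $N\to\infty$. Given $n_*^u=j\ge1$, the statistic is a standardized gamma variable of shape $j$. Its distribution function at zero exceeds $1/2$ by an amount of order $j^{-1/2}$.

**Theorem 2.** *Assume (C1′) and (C2). Let $u\to\infty$ be deterministic with $m\alpha_u\to\infty$.*

*(i) $\sqrt{\nu_u}\{\hat\gamma(u)-\gamma\}\xrightarrow{d}N(0,\gamma^2)$ if and only if $\sqrt{m\alpha_u}(\gamma_u-\gamma)\to0$.*

*(ii) $\sqrt{n_*^u}\{\hat\gamma(u)-\gamma\}\xrightarrow{d}N(0,\gamma^2)$ if and only if the condition in (i) holds, $nK/N\to0$, and $\min\{n\alpha_u,1/(n\alpha_u)\}\to0$.*

Under (C1),
$$\gamma_u=\int_1^\infty\frac{\alpha_{us}}{\alpha_u}\frac{ds}s=\gamma-\frac{C_0\gamma\rho}{1+\rho}u^{-\delta}+o(u^{-\delta}).$$
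Thus (1.1) can be replaced by $m\alpha_u\to\infty$ and $m\alpha_u^{1+2\rho}\to0$, both of which it implies. Every diverging effective size $o(m^\theta)$ is now available, whatever the subsample size. In particular, most subsamples may contain no exceedance.

### 2.3. Threshold Selection

Let $\hat z_1\le\dots\le\hat z_{n_*^u}$ be the values of $(X_i/u)^{-1/\hat\gamma(u)}$ over all sampled exceedances. The Cramér–von Mises statistic is
$$\Omega(u)=\sum_{i=1}^{n_*^u}\Big(\hat z_i-\frac{2i-1}{2n_*^u}\Big)^2+\frac1{12n_*^u}.$$
For a deterministic tilt $a=a_m\ge0$, let $\hat u$ minimize
$$\Omega(u)/(n_*^u)^a\quad\text{over all }u>0\text{ with }n_*^u\ge1.\tag{2.1}$$
The infimum need not be attained, so we allow any measurable $\hat u$ whose criterion is within a factor $1+1/m$ of it. The case $a=0$ is the rule called Scheme 1 by Li et al. (2020).

**Theorem 3.** *Assume (C1) with $C_0\ne0$ and (C2), and let $a\to0$.*

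*(i) We have*
$$\sqrt{\nu_{\hat u}}\,\{\hat\gamma(\hat u)-\gamma\}\xrightarrow{d}N(0,\gamma^2).$$

*(ii) If $a=0$, then jointly with (i),*
$$\log\nu_{\hat u}/\log m\xrightarrow{d}\mathrm{Uniform}(0,\theta),$$
*and the two limits are independent.*

*(iii) If $a>0$, then $P(\tfrac12a^{4/a}m^\theta\le\nu_{\hat u}\le m^\theta)\to1$. Hence*
$$\hat\gamma(\hat u)-\gamma=O_p\big(a^{-2/a}\,m^{-\rho/(1+2\rho)}\big).$$

*(iv) Let $q_{1-\tau}$ be the $(1-\tau)$-quantile of $F$, where $0<\tau=O(1/m)$. Put $\hat\alpha=n_*^{\hat u}/B$ and $\hat q=\hat u(\hat\alpha/\tau)^{\hat\gamma(\hat u)}$. Then*
$$\sqrt{\nu_{\hat u}}\,\frac{\log(\hat q/q_{1-\tau})}{\log(\hat\alpha/\tau)}\xrightarrow{d}N(0,\gamma^2).$$

By Theorem 3, the interval $\hat\gamma(\hat u)\{1\pm1.96\,\nu_{\hat u}^{-1/2}\}$ has asymptotic coverage 95%. It requires no sample splitting and no estimate of $\rho$.

Conclusion (ii) shows that the untilted rule loses a random power of $m$. Conclusion (iii) reduces the loss to $a^{-2/a}$, which can be made to diverge as slowly as we wish without knowledge of $F$. For example, $a=(\log\log m)^{-1/2}$ gives a loss of $(\log m)^{o(1)}$. A procedure that makes $B$ draws sees at most $2m$ distinct observations, so $m^{-\rho/(1+2\rho)}$ is the relevant minimax rate.

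The reason for normality is as follows. In the Gaussian limit, the estimation error at $u$ is independent of the criterion at all thresholds $u'\ge u$. It is nearly independent of the criterion at much lower thresholds. It does depend on the criterion at moderately lower thresholds. However, when $a\to0$ the minimum lies in a narrow and isolated trough, and those thresholds do not compete with it.

## 3. EXAMPLES

**Example 1** (Student's $t$-distribution). For $t(1)$ we have $\gamma=1$, $\rho=2$ and $\theta=4/5$. If $n\asymp N^{1/2}$, conditions (1.1) allow only $o(N^{2/3})$ exceedances. With $K\ge N^{1/2}$, Theorem 2 allows any diverging effective size $o(N^{4/5})$. Theorem 3 comes arbitrarily close to $N^{4/5}$ with a data-driven threshold.

Now take $n\asymp N^{0.8}$ and $K\asymp u\asymp N^{0.3}$. Then (1.1) holds, but $nK/N\to\infty$. By Theorem 2(i), the confidence interval based on $n_*^u$ has coverage tending to zero, while the interval based on $\nu_u$ is valid.

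**Example 2** (Fréchet distribution). Here $\rho=1$ and $\theta=2/3$. With probability tending to $1/2$, the untilted rule uses fewer than $m^{1/3}$ effective exceedances. With $a=(\log\log m)^{-1/2}$, it uses $m^{2/3}/(\log m)^{o(1)}$ of them with probability tending to one.

## 4. CONCLUDING REMARKS

The normal limit of the AML estimator holds for every subsampling design, and it survives selection of the threshold by (2.1).

Three limitations remain. First, Theorem 3 concerns a fixed $F$. It is not a uniform statement, and uniform adaptation to $\rho$ is known to cost a power of $\log\log m$ (Carpentier and Kim, 2015). Second, we give no error bound in Theorem 3 and report no simulations. The proof relies on the divergence of $\log\min(\log m,1/a)$, so the limit may be approached slowly. Third, Theorem 3 does not cover $C_0=0$ or minimization over a fixed finite grid.

## APPENDIX A. LEMMAS

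Below, $c$ and $C$ are positive constants that may change between lines, and "whp" means with probability tending to one. The norm of $\mathrm L_2[0,1]$ is $\|\cdot\|$, and $\|\cdot\|_s$ is the $s$-th moment norm. Lemmas 2 and 3 need no assumption on $F$. Elsewhere in this appendix we assume the conditions of Theorem 3, and constants may depend on $F$.

Write $X_i=F^{-1}(1-U_i)$ with independent uniform variables $U_i$. Let $V_{kl}$ be further independent uniform variables. Draw $l$ of subsample $k$ selects the record whose $U_i$ has rank $\lceil NV_{kl}\rceil$. This gives the required sampling law. With $N_u=\#\{i:X_i>u\}$, a draw exceeds $u$ exactly when $V_{kl}\le N_u/N$.

We index thresholds by $x=m\beta u^{-1/\gamma}$ and put
$$\psi(x)=m\alpha_u,\qquad S_0(x)=mN_u/N,\qquad S(x)=mn_*^u/B.$$
By (C1), $\psi(x)\le\min(Cx,m)$ for all $x$. With $C_1=C_0\beta^{-\rho}$, we also have
$$\psi(x)=x\big[1+\{C_1+o(1)\}(x/m)^\rho\big]\ \text{ as }x/m\to0,\qquad(x/m)^\rho=x^{-1/2}(x/m^\theta)^{1/2+\rho}.\tag{A.1}$$

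**Lemma 1.** *On a suitable probability space, there are a standard Brownian motion $W$ and a variable $\Lambda=O_p(1)$ such that:*

*(a) $|S(x)-\psi(x)-W(x)|\le\Lambda(1\vee x)^{1/2-c}$ for $x\le m^{(1+\theta)/2}$;*

*(b) $|S(x)-\psi(x)|+|S_0(x)-\psi(x)|\le\Lambda(1\vee x)^{3/5}$ for all $x$;*

*(c) $\sup_{y\le x}|S(y)-\psi(y)|\le\Lambda\sqrt x\,(x/m^\theta)^{1/4}$ for $x\ge m^\theta$.*

*Proof.* Mason and van Zwet (1987) couple the empirical distribution function $G$ of $M$ uniform variables with a Brownian bridge $\mathbb B$ so that, for $1\le d\le M$ and $y\ge0$,
$$P\Big\{\sup_{p\le d/M}\big|M\{G(p)-p\}-\sqrt M\,\mathbb B(p)\big|>C\log d+y\Big\}\le Ce^{-cy}.$$
Summing over dyadic $d$ shows that the error at $p$ is $O_p\{(1\vee Mp)^{1/4}\}$, uniformly in $p$.

Let $G_1$ be the left-continuous empirical distribution function of the $U_i$, and let $G_2$ be the usual one of the $V_{kl}$. Since $m\le\min(N,B)$, there are independent Brownian motions $W_1,W_2$ such that, uniformly in $0\le y\le m$,
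$$mG_i(y/m)=y+b_i\{W_i(y)-yW_i(m)/m\}+O_p\{(1\vee y)^{1/4}\}.$$
Here $b_1^2=m/N$ and $b_2^2=m/B$ sum to one. Put $W=b_1W_1+b_2W_2$. By the Borel–Cantelli lemma, every Brownian motion satisfies
$$\sup_{y,y'\ge0}\frac{|W(y)-W(y')|}{\{(1+|y-y'|)\log(2+y+y')\}^{1/2}}<\infty\quad\text{a.s.}\tag{A.2}$$
Applying (A.2) to $W_1$ and then to $W_2$ gives
$$mG_1(y/m)=y+O_p\{(1\vee y)^{3/5}\},$$
$$mG_2\{G_1(y/m)\}=y+W(y)-yW(m)/m+O_p\{(1\vee y)^{1/3}\}.$$
At $y=\psi(x)$ the left sides are $S_0(x)$ and $S(x)$. This proves (b).

For $1\le x\le m^{(1+\theta)/2}$, we have $|\psi(x)-x|\le Cx^{1-c}$ and $xm^{-1/2}\le x^{1/2-c}$. So (a) follows from (A.2) after decreasing $c$.

Finally, $\sup_{x\ge m^\theta}\sup_{y\le Cx}|W(y)|x^{-1/2}(x/m^\theta)^{-1/4}$ is finite, and by scaling its law does not depend on $m$. This proves (c). ∎

The next lemma compares the simple and weighted averages uniformly in the threshold. Let $n_k(q)=\#\{l:V_{kl}\le q\}$, and define $n_*(q)$, $K(q)$ and $\kappa(q)$ from these counts as in Section 2.1. For a function $\ell$, consider the means $n_k(q)^{-1}\sum_l\ell(V_{kl})I(V_{kl}\le q)$ with $n_k(q)>0$. Let $\Delta(q)$ be their simple average minus their $n_k(q)$-weighted average.

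**Lemma 2.** *Let $0<p\le1/2$, $\ell\ge0$ and $\int_0^{2p}\ell^4\le p$. Put $\varrho=\min\{np,1/(np)\}+1/(Bp)$. With probability at least $1-C\varrho^c$, we have $n_*(p)>0$ and*
$$\sup_{p\le q\le2p}\big\{\kappa(q)-1+\sqrt{Bp}\,|\Delta(q)|\big\}\le C\varrho^c.$$

*Proof.* We may assume that $\varrho$ is below a small constant. Suprema are over $q\in[p,2p]$. Call a process *small* if its absolute value obeys a bound of the stated form. Put $\lambda=np$. Let $g(q)=1$ if $\lambda\le1$, and $g(q)=nq$ otherwise.

For independent uniform variables $V_l$ and $s\ge2$, symmetrization and the inequalities of Doob and Khinchin give
$$\Big\|\sup_q\Big|\sum_l\Big\{\phi(V_l)I(V_l\le q)-\int_0^q\phi\Big\}\Big|\Big\|_s\le C_s\Big\|\sum_l\phi(V_l)^2I(V_l\le2p)\Big\|_{s/2}^{1/2}.\tag{A.3}$$
In particular, $n_*/(Bq)-1$ is small.

*Step 1: the counts.* If $\lambda\le1$, then $1\le\kappa\le n_*/K(q)$ and $n_*-K(q)\le\sum_k\binom{n_k(2p)}2$. The last sum has mean at most $2Bp\lambda$.

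If $\lambda>1$, let $e_k=\sup|n_k/g-1|$. Then $\|e_k\|_{12}\le C\lambda^{-1/2}$ by (A.3), and $K-K(q)\le\sum_ke_k^2$. The arithmetic–geometric mean inequality gives
$$2\sqrt\kappa-2\le\frac1{K(q)}\sum_{n_k>0}\frac{(n_k-g)^2}{gn_k}\le\frac1{K(q)}\sum_k(2e_k^2+32\lambda e_k^4),$$
where we separated the cases $n_k\ge g/2$ and $n_k<g/2$. The last sum has mean at most $CK/\lambda$.

In both cases, Markov's inequality shows that $\kappa-1$ and $n_*/\{gK(q)\}-1$ are small.

*Step 2: a decomposition.* Put $\bar\ell(q)=q^{-1}\int_0^q\ell$ and
$$\Sigma_k(q)=\sum_l\{\ell(V_{kl})-\bar\ell(q)\}I(V_{kl}\le q),\qquad f_k=\Sigma_k\Big(\frac g{n_k\vee1}-1\Big).$$
The $f_k$ are independent. They are centered because $E\{\Sigma_k(q)\mid n_k(q)\}=0$. Moreover,
$$\Delta=\frac1{gK(q)}\sum_kf_k+\Big\{\frac1{gK(q)}-\frac1{n_*}\Big\}\sum_k\Sigma_k.$$
By (A.3), $E\sup|\sum_k\Sigma_k|\le C\sqrt{Bp}$. By Step 1, it remains to show that $(Bp)^{-1/2}\sum_kf_k$ is small.

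*Step 3: chaining.* Let $|f|_{BV}$ be $\sup|f|$ plus the total variation of $f$ on $[p,2p]$. Put $A_1^2=\sum_k\sup f_k^2$ and $A_2^2=\sum_k|f_k|_{BV}^2$. Along any increasing sequence of values of $q$, the squared increments of the curve $(f_k(q))_k$ in $\mathbb R^K$ sum to at most $A_2^2$. So a $v$-separated subset of the curve has at most $1+A_2^2/v^2$ points. Symmetrization and Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) give
$$E\sup\Big|\sum_kf_k\Big|\le CE\Big[A_1+\int_0^{2A_1}\sqrt{\log(1+A_2^2/v^2)}\,dv\Big]\le C(EA_1)^{7/8}(EA_2)^{1/8}.\tag{A.4}$$
Since $|\bar\ell|_{BV}\le C$, we have $|\Sigma_k|_{BV}\le C\sum_l\{1+\ell(V_{kl})\}I(V_{kl}\le2p)$.

If $\lambda\le1$, then $f_k\equiv0$ unless $n_k(2p)\ge2$. Hence $E|f_k|_{BV}^2\le CE\{n_k(2p)^2;\,n_k(2p)\ge2\}\le C\lambda^2$, and (A.4) is at most $C\sqrt{Bp}\,\lambda^{1/2}$.

If $\lambda>1$, then $EA_2\le C\sqrt K\lambda^2$. Also, $\|\sup|\Sigma_k|\|_4\le C\sqrt\lambda$ by (A.3), and
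$$|g/(n_k\vee1)-1|\le2e_k+16\lambda e_k^3.$$
The right side has fourth moment norm at most $C\lambda^{-1/2}$. Thus $EA_1\le C\sqrt K$, and (A.4) is at most $C\sqrt{Bp}\,\lambda^{-1/4}$. ∎

For an interval $J$, let $\mathrm{dist}_J(f)$ be the $\mathrm L_2(J)$ distance from $f$ to the span of $y$ and $y\log y$.

**Lemma 3.** *For every integer $d\ge1$, all $x,\epsilon>0$, $0<\eta\le1$, and every deterministic locally bounded measurable $f$,*
$$P\big\{\mathrm{dist}_{[x,xe^\eta]}(f+W)\le\epsilon x\ \big|\ W(y),\,y\le x\big\}\le C_d(\epsilon/\eta)^d.$$
*The same holds when $x$ is a positive stopping time.*

*Proof.* The interval has length $l\ge\eta x$. On it, the covariance operator of $W-W(x)$ has eigenvalues $l^2/\{\pi(i-1/2)\}^2$, $i\ge1$. The span of the first $d+2$ eigenfunctions contains a $d$-dimensional subspace orthogonal to $y$ and $y\log y$. The projection of $f+W$ on this subspace is conditionally Gaussian, with density at most $C_d(\eta x)^{-d}$. On the event in question, it lies in the ball of radius $\epsilon x$. The last claim follows from the strong Markov property. ∎

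We now fix the scales used in the rest of the proof:
$$T=\theta\log m,\quad H=\min(T,1/a),\quad L=(\log H)^2,\quad t_0=\max(0,\,T-4a^{-1}\log H),\quad\mathcal I=[t_0,T],$$
with $1/0=\infty$. Then $H\to\infty$, $L=o(T)$ and $aL\to0$. For large $m$, we have $H\le|\mathcal I|\le H^2$, and the weight $w(t)=e^{a(T-t)/2}$ lies in $[1,H^2]$ on $\mathcal I$.

Let $r=r(x)=\hat\gamma(u)/\gamma$ and $D(x)=\{m\Omega(u)/B\}^{1/2}$, with $D(x)=\infty$ if $S(x)=0$. The integral form of the Cramér–von Mises statistic gives
$$\frac{D(x)^2}{S(x)}=\int_0^1\Big\{\frac{S(xz^r)}{S(x)}-z\Big\}^2dz=\int_0^1\Big\{\frac{S(xs)}{S(x)}-s^{1/r}\Big\}^2\frac{s^{1/r-1}}r\,ds.\tag{A.5}$$
For $r>0$ and nondecreasing $G:[0,1]\to[0,1]$, direct integration shows that
$$\|z^r-z\|^2=\frac{2(r-1)^2}{3(2r+1)(r+2)},\qquad\|G(z)-z\|^2\ge\tfrac13\sup_z|G(z)-z|^3.\tag{A.6}$$

**Lemma 4.** *(a) For fixed $x_0$, $\sup_{x\le x_0}1/D(x)=O_p(1)$.*

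*(b) Let $\epsilon_j\ge0$, for integers $0\le j\le T+L$, be deterministic with $\sum_j\epsilon_j^8\to0$. Then whp $D(e^t)>\epsilon_j$ for all these $j$ and all $t\in[j,j+1]$.*

*(c) Whp, $D(x)\{S(x)/e^T\}^{-1/2}\ge ce^{\rho L}$ for all $x\ge e^{T+L}$.*

*Proof.* (a) The number of distinct sampled exceedances at $x_0$ is at most $\min(N_u,n_*^u)$, whose mean is at most $2\psi(x_0)=O(1)$. A distribution with at most $k$ atoms has uniform distance at least $1/(2k)$ from the uniform law. By (A.5) and (A.6), $S(x)/D(x)^2=O_p(1)$ uniformly in $x\le x_0$.

It remains to bound the smallest positive value of $S$ from below. Fix $A\ge1$. If $B\le AN$, this value is at least $m/B\ge1/(1+A)$. If $B>AN$, the record of rank one is drawn at least $B/(2N)$ times with probability at least $1-4/A$. The value is then at least $m/(2N)\ge1/4$. Since $A$ is arbitrary, (a) follows.

(b) Work on the event $\Lambda\le\Lambda_0$, and let constants depend on $\Lambda_0$. Take $j_0$ large, and suppose that $D(x)\le\epsilon_j\le1$ for some $j\ge j_0$ and $x\in[e^j,e^{j+1}]$. Lemma 1(b), (A.1) and $L=o(T)$ give
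$$S(x)\asymp x,\qquad\sup_{s\le1}|S(xs)/S(x)-s|\le Cx^{-2/5}.$$
By (A.5) and (A.6), $|r-1|\le Cx^{-2/5}$. Hence $s^{1/r}=s+(1/r-1)s\log s+O(x^{-4/5})$.

Restrict the last integral in (A.5) to $s\in[e^{-2},1]$ and use Lemma 1(a). This gives
$$\mathrm{dist}_{[e^{j-1},e^j]}(\psi+W)\le Ce^j(\epsilon_j+e^{-cj}).$$
By Lemma 3, this occurs for some $j\ge j_0$ with probability at most $C\sum_{j\ge j_0}(\epsilon_j^8+e^{-8cj})$. Part (a) handles $j<j_0$. Now let $m$, $j_0$ and $\Lambda_0$ tend to infinity, in that order.

(c) For small $|b|$,
$$\inf_{r>0}\|z^r+b(z^{r(1+\rho)}-z^r)-z\|\ge c|b|.\tag{A.7}$$
If $|r-1|$ exceeds a large multiple of $|b|$, this follows from (A.6). Otherwise the function equals $(r-1)z\log z+b(z^{1+\rho}-z)+O(b^2)$, and the two leading functions are linearly independent.

Take $b=C_1(x/m)^\rho$ and fix a small $\varepsilon>0$. By (A.1) and Lemma 1(c), whp, for all $e^{T+L}\le x\le x_1:=\varepsilon m$,
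$$\sup_{s\le1}|S(xs)/S(x)-s-b(s^{1+\rho}-s)|\le c|b|/2,$$
with $c$ as in (A.7). On this range we therefore have
$$\inf_{r>0}\|S(xz^r)/S(x)-z\|\ge c(x/m)^\rho.\tag{A.8}$$

For $x>x_1$, put $v=\sup_{y\le x}|S(y)/S(x)-(y/x)^{1/r}|$. Since $S(x)\le m$ and whp $S(x_1)\ge\varepsilon m/2$,
$$\sup_{s\le1}|S(x_1s)/S(x_1)-s^{1/r}|\le4v/\varepsilon.$$
By (A.8) at $x_1$, $v$ is bounded below by a positive constant. By (A.6), so is $D(x)/\sqrt{S(x)}$. The claim follows because $e^{T/2}(e^{T+L}/m)^\rho=e^{\rho L}$. ∎

For $x=e^t$ and $0\le s\le1$, define
$$Z_t=x^{-1/2}\Big\{\int_0^x\frac{W(y)}y\,dy-W(x)\Big\},\qquad R_t(s)=x^{-1/2}\{W(xs)-sW(x)\}+Z_t\,s\log s.$$
The pair $(Z_t,R_t)$ is continuous and stationary in $t$. Up to scaling, $R$ is the limit process of Drees et al. (2020). For $J\subset[0,e^t]$ we have $\|R_t\|\ge e^{-t}\mathrm{dist}_J(W)$, so Lemma 3 gives
$$P\Big(\min_{t\le t'\le t+1}\|R_{t'}\|\le\epsilon\Big)\le C_d\,\epsilon^d.\tag{A.9}$$

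Let
$$\mathcal T=\{t\in\mathcal I:\ L\le t\le T-L,\ |t-\log(m/n)|\ge L\}.$$
Call a quantity *negligible* if it is $O_p(H^{-A})$ for every fixed $A$, uniformly in $t\in\mathcal T$. For example, $H^Ce^{-cL}$ is negligible.

**Lemma 5.** *With $x=e^t$, the quantities $S(x)/x-1$, $\ \kappa_u-1$, $\ \sqrt x\,(r-1)-Z_t$ and $D(x)-\|R_t\|$ are negligible.*

*Proof.* By stationarity and Markov's inequality, $|Z_t|+x^{-1/2}\sup_{y\le x}|W(y)|=O_p(H^2)$ uniformly on $\mathcal I$. By Lemma 1(a) and (A.1), the quantities
$$x^{-1/2}\sup_{y\le x}|S(y)-y-W(y)|\quad\text{and}\quad x^{-1/2}\int_0^x|S(y)-y-W(y)|\frac{dy}y\tag{A.10}$$
are negligible. The part of the integral over $(0,1)$ is $O_p(1)$ because $ES(y)=\psi(y)\le Cy$. In particular, $S(x)/x-1$ is negligible.

The weighted average of the subsample estimators equals $\gamma r_0$, where $r_0=S(x)^{-1}\int_0^xS(y)\,dy/y$. By (A.10), $\sqrt x(r_0-1)-Z_t$ is negligible.

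By Lemma 1(b), $q=N_u/N$ equals $(x/m)\{1+o_p(1)\}$ uniformly on $\mathcal T$. Whp these values of $q$ lie in $O(H^2)$ deterministic dyadic intervals $[p,2p]$, each with $\varrho\le Ce^{-L}$. Let $u_p$ be the threshold with index $4mp$. Whp, $u\ge u_p$ whenever $t\in\mathcal T$ and $q\le2p$.

Let $\ell_p(v)=\log\{1\vee(X^{[v]}/u_p)\}$, where $X^{[v]}$ is the record selected by $V_{kl}=v$. Then $E\int_0^1\ell_p^4\le Cp$ by (C1). So whp $\int_0^1\ell_p^4\le H^4p$ for all these $p$. Apply Lemma 2 to $\ell_p/H$, conditionally on the data. Adding a constant to all log-excesses does not change $\Delta$, and $Bp\ge cx$. A union bound shows that $\kappa_u-1$ and $\sqrt x(r-r_0)$ are negligible.

Finally, (A.10) and Taylor's formula show that $\sqrt x\{S(xs)/S(x)-s^{1/r}\}-R_t(s)$ is negligible, uniformly in $s$. Also, $\int_0^1|r^{-1}s^{1/r-1}-1|\,ds\le C|r-1|$ for $r$ near one. The claim about $D$ now follows from (A.5). ∎

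The last lemma is the core of the proof. Put $Y_t=w(t)\|R_t\|$ on $\mathcal I$ and $Y_t=\infty$ elsewhere. Let $h=H^{-10}$.

**Lemma 6.** *Whp, $\min Y\le CL^{-1/4}$. If $t^*$ is any random point with $Y_{t^*}\le\min Y+h$ whp, then $Z_{t^*}\xrightarrow{d}N(0,1)$. If $a=0$, then jointly $t^*/T\xrightarrow{d}\mathrm{Uniform}(0,1)$, and the limits are independent.*

*Proof.* With $x=e^t$, the variables $\sqrt xZ_t$ and $\sqrt xR_t(s)$ are Wiener integrals over $[0,x]$. Their kernels are
$$\log(x/y)-1\qquad\text{and}\qquad I(y\le xs)-s+s\log s\,\{\log(x/y)-1\}.$$
The first has integral zero and squared norm $x$. The second is orthogonal to $1$ and to $\log y$. When $x$ increases, the first kernel changes by a constant on $[0,x]$. Joint Gaussianity therefore gives two facts.

- **(P1)** $Z_t$ is standard normal. It is independent of the $\sigma$-field generated by $(R_{t'})_{t'\le t}$ and the increments of $W$ after $e^t$.
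- **(P2)** The process $x\mapsto\sqrt xZ_{\log x}$ is a Brownian motion in the filtration generated by $(Z,R)$.

These facts are classical in substance; see Durbin (1973) and Jeulin and Yor (1990).

Divide $\mathcal I$ into consecutive closed blocks with lengths in $[1,2]$. Let $M_j$ be the minimum of $Y$ on block $j$.

*Step 1: no near ties.* Fix $j$, and rescale so that block $j$ starts at $x=1$. Choose a smooth function $G$ supported in $(e^{-1},1)$ with $\int(G')^2=1$ and
$$\int G(y)\,dy/y=\int G(y)\,y\,dy=\int G(y)\,y\log y\,dy=0.$$
Write $W=\xi G+W^\perp$, where $\xi=\int G'\,dW$ is standard normal and independent of $W^\perp$. For all $x=e^t\ge1$, the three constraints give
$$x^2\|R_t\|^2=\zeta^2+Q_t,\qquad\zeta=\|G\|\xi+\langle G,W^\perp\rangle/\|G\|,$$
where $Q_t$ depends only on $W^\perp$.

Given $W^\perp$, the variable $M_j^2$ is therefore an increasing function of $\zeta^2$ with slope at least $e^{-4}$. Since $\zeta$ has a bounded conditional density,
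$$\sup_yP(|M_j^2-y|\le v\mid W^\perp)\le C\sqrt v.\tag{A.11}$$
For $i\le j-2$, $M_i$ is a function of $W^\perp$. A union bound over at most $H^4$ pairs shows that whp
$$|M_i^2-M_j^2|>H^{-9}\quad\text{whenever }|i-j|\ge2.\tag{A.12}$$

*Step 2: truncation.* Define $Y_t^\circ$ like $Y_t$, but from the path $W(y)-W(y\wedge e^{t-L})$. It depends only on the increments of $W$ in $[e^{t-L},e^t]$. On $\mathcal I$,
$$|Y_t-Y_t^\circ|\le CH^2e^{-t/2}\Big\{(1+L)\sup_{y\le e^{t-L}}|W(y)|+\int_0^{e^{t-L}}|W(y)|\frac{dy}y\Big\}.$$
The supremum of this bound over $\mathcal I$ has mean at most $CH^4Le^{-L/2}$. So the event $E_0=\{\sup_{\mathcal I}|Y-Y^\circ|\le h\}$ satisfies $P(E_0^c)=o(H^{-A})$ for every $A$.

*Step 3: the size of the minimum.* By (A.11), each $M_j$ has a continuous law. Choose $\epsilon>0$ with
$$\sum_jP(M_j\le\epsilon)=L^2.$$
The process $R_0(s)-Z_0s\log s$ is a Brownian bridge, and its two terms are independent. Shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson, 1955). Hence
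$$P(\|R_0\|\le v)\ge P\Big(\sup_{[0,1]}|W|\le v/2\Big)\ge ce^{-C/v^2}.$$
At least $H/2$ blocks meet $[T-H,T]$, where $w\le2$. Thus $L^2\ge cHe^{-C/\epsilon^2}$, which gives $\epsilon\le CL^{-1/4}$.

Group the blocks by their index modulo $\lceil L\rceil+1$. In some class, $\sum P(M_j\le\epsilon)\ge L/2$. Within that class the block minima $M_j^\circ$ of $Y^\circ$ are independent. By (A.11),
$$P(M_j^\circ\le\epsilon-4h)\ge P(M_j\le\epsilon)-C\sqrt h-P(E_0^c).$$
These probabilities have a diverging sum, so whp one of the events occurs. Consequently, whp
$$\min Y\le\epsilon-3h.\tag{A.13}$$

*Step 4: isolation.* Call $t$ *low* if $Y_t\le\epsilon$. Let $\tau_j$ be the first low point in block $j$, with $\tau_j=\infty$ if there is none. These are stopping times, and $\sum_jP(\tau_j<\infty)=L^2$. Put $\eta=L^{-1/8}$.

Apply Lemma 3 with $d=32$ at $x=e^{\tau_j+i}$, for integers $0\le i\le4L$. Given $\tau_j<\infty$, the probability of a low point in $[\tau_j+\eta,\tau_j+4L]$ is at most $CL(\epsilon/\eta)^{32}\le CL^{-3}$. Summing over $j$ shows that whp
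$$\text{any two low points are at distance less than }\eta\text{ or more than }3L.\tag{A.14}$$
Likewise, (P2) and the strong Markov property show that
$$\sup_{0\le v\le3\eta}|Z_{\tau_j+v}-e^{-v/2}Z_{\tau_j}|\le\eta^{1/4}\quad\text{for every finite }\tau_j,\tag{A.15}$$
except with probability at most $CL^2\exp(-c\eta^{-1/2})\to0$.

Let $E_1$ be the intersection of $E_0$ and (A.12)–(A.15), so that $P(E_1)\to1$. On $E_1$, call the set of low points within $\eta$ of a minimizer of $Y$ the *trough*. By (A.14), its first point $\tau_*$ is one of the $\tau_j$, and the trough lies in $[\tau_*,\tau_*+\eta)$. All other low points are more than $3L$ away from it. By (A.12) and (A.13),
$$Y_t>\min Y+3h\quad\text{outside the trough.}\tag{A.16}$$
In particular, $t^*$ lies in the trough whp. Let $\hat s\in\eta\mathbb Z$ be determined by $\tau_*\in[\hat s-3\eta,\hat s-2\eta)$.

*Step 5: independence.* For $s\in\eta\mathbb Z$, put $\mu_s=\min_{[s-3\eta,s]}Y$. Let $A_s$ be the event that the following three statements hold.

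1. The interval $[s-3\eta,s-2\eta)$ contains a low point, and $[s-3L,s-3\eta)$ contains none.
2. $\mu_s\le Y_t$ for all $t\le s$.
3. $\mu_s+h<Y_t^\circ$ for all $t\ge s+L$.

This event is determined by $(R_t)_{t\le s}$ and the increments of $W$ after $e^s$. By (P1), it is independent of $Z_s$.

The events $A_s$ are disjoint on $E_0$. Indeed, suppose that $A_s$ and $A_{s'}$ both occur with $s<s'$. If $s'-s\le2L$, the low point required by $A_s$ violates statement 1 for $s'$. If $s'-s>2L$, statement 3 for $s$ gives $\mu_s<\mu_{s'}$, which violates statement 2 for $s'$.

Only $O(H^2/\eta)$ of the events are nonempty, so Step 2 gives $\sum_sP(A_s)\le1+o(1)$. On $E_1$, the event $A_{\hat s}$ occurs by (A.14) and (A.16). Hence $\sum_sP(A_s\setminus E_1)\to0$. For measurable $f$ and $g$ bounded by one, it follows that
$$\begin{aligned}E\{f(Z_{\hat s})g(\hat s);E_1\}&=\sum_sg(s)E\{f(Z_s);A_s\}+o(1)\\&=Ef(Z_0)\sum_sg(s)P(A_s)+o(1)\\&=Ef(Z_0)\,E\{g(\hat s);E_1\}+o(1),\end{aligned}$$
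uniformly in $f$ and $g$. Thus $Z_{\hat s}$ is asymptotically standard normal and independent of $\hat s$.

Whp, both $\hat s$ and $t^*$ lie in $[\tau_*,\tau_*+3\eta]$. By (A.15), $Z_{\tau_*}=O_p(1)$, and then $Z_{t^*}-Z_{\hat s}=o_p(1)$.

*Step 6: the location when $a=0$.* Now $\mathcal I=[0,T]$ and $w=1$. Fix an integer $k$, and let $J_i=[(i-1)T/k+L,\,iT/k]$ for $1\le i\le k$. The minima of $Y^\circ$ over these intervals are independent and identically distributed. So each is strictly the smallest with probability at most $1/k$.

By (A.9) with $d=8$, whp no low point is within $2L$ of a multiple of $T/k$. The trough then lies in a single $J_i$. By (A.16), that interval has the strictly smallest minimum of $Y^\circ$. Hence $P(t^*\in J_i)\le1/k+o(1)$. These probabilities sum to $1-o(1)$, so each tends to $1/k$. Since $k$ is arbitrary, $t^*/T$ is asymptotically uniform. Joint convergence follows from Step 5. ∎

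## APPENDIX B. PROOF OF THEOREMS

### B.1. Proof of Theorem 1

Put $k_0=m\alpha_u$ and $\chi=E|\xi_u-\gamma_u|^3/\sigma_u^3\ge1$. We may assume that $k_0\ge1$.

*Step 1: the counts.* Chebyshev's inequality gives $P(N_u<N\alpha_u/2)\le4/k_0$. Condition on the set $\{i:X_i>u\}$, and suppose that $N_u\ge N\alpha_u/2$. The $n_k^u$ are then independent binomial variables with mean $\lambda=nN_u/N$. Both $N_u$ and $K\lambda$ are at least $k_0/2$.

Let $\pi=P(n_1^u>0)\ge1-e^{-\lambda}\ge\min(1,\lambda)/2$. By Chebyshev's inequality, the event
$$\mathcal E=\{K_u\ge K\pi/2,\ |n_*^u/(K\lambda)-1|\le1/2\}$$
fails with probability at most $8/(K\lambda)$.

Give a sampled exceedance $l$ in subsample $k$ the weight $c_l=1/(K_un_k^u)$, and put $s_j=\sum_lc_l^j$. Then $s_1=1$ and $s_2=\kappa_u/n_*^u\ge1/n_*^u$. Since $j^{-2}\le6/\{(j+1)(j+2)\}$ for $j\ge1$, we have $E\{(n_1^u)^{-2};n_1^u>0\}\le\min(\lambda,6/\lambda^2)$. Therefore
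$$E(s_3s_2^{-3/2};\mathcal E)\le C\frac{(K\lambda)^{3/2}}{(K\pi)^3}K\min(\lambda,\lambda^{-2})\le C(K\lambda)^{-1/2}.\tag{B.1}$$

*Step 2: repeated draws.* Condition also on which draws are exceedances, and suppose that $\mathcal E$ holds. The records $J_l$ selected by these draws are independent and uniform on a set of size $N_u$. Record $i$ has total weight $w_i=\sum_lc_lI(J_l=i)$. Put $Q=\sum_iw_i^2$ and $v=s_2+1/N_u$.

The indicators $I(J_l=J_{l'})$, $l<l'$, are pairwise independent. So $Q$ has conditional mean $v-s_2/N_u$ and conditional variance at most $2s_2^2/N_u$. Conditionally, we obtain
$$E(Q/v-1)^2\le\frac3{N_u},\qquad E\sum_iw_i^3\le s_3+\frac{3s_2}{N_u}+\frac1{N_u^2}\le v^{3/2}\big(s_3s_2^{-3/2}+3N_u^{-1/2}\big).\tag{B.2}$$
In particular, $Q\ge v/2$ except with probability at most $12/N_u$. Also, $1/\nu_u=s_2+K\lambda/(n_*^uN_u)$, so on $\mathcal E$
$$|1/\nu_u-v|\le2v\,|n_*^u/(K\lambda)-1|.\tag{B.3}$$

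*Step 3: normal approximation.* Finally, condition on all sampled indices. Then $\hat\gamma(u)=\sum_iw_i\xi_i$, where the $\xi_i$ are independent copies of $\xi_u$. Use the Berry–Esseen theorem for independent summands and the bound $\sup_z|\Phi(bz)-\Phi(z)|\le C|b^2-1|$ for $b>0$. On $\mathcal E\cap\{Q\ge v/2\}$, the conditional Kolmogorov distance is at most
$$C\chi\,v^{-3/2}\sum_iw_i^3+C|1/\nu_u-Q|/v.$$
By (B.1)–(B.3), its expectation on this event is at most $C\chi k_0^{-1/2}$. The discarded events have total probability at most $C/k_0$. ∎

### B.2. Proof of Theorem 2

By Potter's bounds, $\xi_u$ converges in law and in all moments to the exponential distribution with mean $\gamma$. Theorem 1 therefore gives $\sqrt{\nu_u}\{\hat\gamma(u)-\gamma_u\}\xrightarrow{d}N(0,\gamma^2)$.

It suffices to consider subsequences along which
$$n\alpha_u\to\lambda\in[0,\infty],\qquad B/N\to\phi\in[0,\infty],\qquad\sqrt{m\alpha_u}(\gamma_u-\gamma)\to b\in[-\infty,\infty].$$
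Chebyshev's inequality gives $N_u/(N\alpha_u)\xrightarrow{p}1$ and $n_*^u/(B\alpha_u)\xrightarrow{p}1$.

If $\lambda\in\{0,\infty\}$, Lemma 2 with $p=2\alpha_u/3$ and $\ell=0$ gives $\kappa_u\xrightarrow{p}\bar\kappa=1$. Otherwise $K\to\infty$, and the counts converge in law to a Poisson variable $\Pi$ with mean $\lambda$. The conditional law of large numbers then gives
$$\kappa_u\xrightarrow{p}\bar\kappa=E(\Pi\mid\Pi>0)\,E(1/\Pi\mid\Pi>0)>1.$$

In all cases, $\nu_u/(m\alpha_u)$ tends in probability to $\varsigma=(1+\phi)/(\bar\kappa+\phi)\in(0,1]$, read as $1$ if $\phi=\infty$. The statistic in (i) thus tends to $N(b\sqrt\varsigma,\gamma^2)$ if $b$ is finite, and is not tight otherwise. This proves (i).

The statistic in (ii) is that in (i) multiplied by $(\kappa_u+B/N)^{1/2}$. It tends to $N(0,\gamma^2)$ exactly when $b=0$ and $\bar\kappa+\phi=1$. ∎

### B.3. Proof of Theorem 3

Put $\hat t=\log(m\beta\hat u^{-1/\gamma})$ and
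$$\hat Y_t=D(e^t)\{S(e^t)/e^T\}^{-a/2}.$$
Then $\hat Y_t^2$ is a deterministic multiple of the criterion (2.1), so $\hat Y_{\hat t}\le(1+1/m)\inf\hat Y$. By Lemma 5 and $w\le H^2$, the difference $\hat Y_t-Y_t$ is negligible on $\mathcal T$.

**1. Proof of Conclusions (i)–(iii).**

*Step 1: the minimum value.* The set $\mathcal I\setminus\mathcal T$ is covered by $O(L)$ unit intervals. By Lemma 6 and (A.9) with $d=8$, whp $Y$ attains its minimum in $\mathcal T$. Since $1/m=o(h)$, whp
$$\hat Y_{\hat t}\le\min Y+h/2\le CL^{-1/4}.\tag{B.4}$$

*Step 2: the location of $\hat t$.* Whp, $S(x)\ge e^T$ for all $x\ge e^{T+L}$. As $a\le1$ eventually, Lemma 4(c) and (B.4) give $\hat t\le T+L$ whp.

Lemma 1(b) gives $S(x)=O_p(1\vee x)$ uniformly. Since $a\to0$, (B.4) implies that whp
$$D(e^{\hat t})\le CL^{-1/4}e^{a\{(\hat t\vee0)-T\}/2}.$$
Lemma 4(a) now excludes $\hat t\le0$.

For $0\le j\le T+L$, set $\epsilon_j=CL^{-1/4}e^{a(j+1-T)/2}$ if $[j,j+1]\not\subset\mathcal T$, and $\epsilon_j=0$ otherwise. The indices with $j+1\le t_0$ contribute at most $CH^{-16}\min(T,1/a)\to0$ to $\sum_j\epsilon_j^8$. There are $O(L)$ other nonzero terms, and each is $O(L^{-2})$ because $aL\to0$. Lemma 4(b) therefore gives $\hat t\in\mathcal T$ whp.

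*Step 3: the limit.* By Step 2 and (B.4), whp $Y_{\hat t}\le\min Y+h$. Since $B/m=1+B/N$, Lemma 5 gives
$$\nu_{\hat u}=S(e^{\hat t})\frac{1+B/N}{\kappa_{\hat u}+B/N}=e^{\hat t}\{1+o_p(1)\},\qquad e^{\hat t/2}\{\hat\gamma(\hat u)-\gamma\}=\gamma Z_{\hat t}+o_p(1).$$
Lemma 6 with $t^*=\hat t$ proves (i) and (ii). Conclusion (iii) follows because whp
$$T-4a^{-1}\log(1/a)\le t_0\le\hat t\le T-L.$$

**2. Proof of Conclusion (iv).**

Condition (C1) gives $q_{1-\tau}=(\beta/\tau)^\gamma\{1+O(\tau^\rho)\}$. With $x=e^{\hat t}$ and $\hat\alpha=S(x)/m$,
$$\log(\hat q/q_{1-\tau})=\{\hat\gamma(\hat u)-\gamma\}\log(\hat\alpha/\tau)+\gamma\log\{S(x)/x\}+O(\tau^\rho).$$
By (A.2) and (A.10), $\sqrt x\log\{S(x)/x\}=O_p(\hat t^{1/2})$. Also, $\sqrt x\,\tau^\rho=O_p(m^{\theta/2-\rho})=o_p(1)$. Finally, $\log(\hat\alpha/\tau)\ge\hat t-O_p(1)$, and whp $\hat t\ge L\to\infty$. After normalization only the first term remains, and (iv) follows from (i). ∎
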